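# Fairness via Doubly Balanced Attribute Neighbourhoods: The Optimal Rate of Debiasing by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased representation is often corrected by weighting each sample according to its neighbours in other protected groups. The RAAN loss of Qi et al. (2022) does this with softmax weights, but has no guarantee that the group differences disappear. We determine how fast weights can remove them. Our **D**oubly balanced **A**dversarial **A**ttribute **N**eighbourhood (DAAN) weights are computed once, from representations and attributes alone, with no temperature, bandwidth or sample splitting. The representation may have any distribution on a set of dimension $d$, with or without a density. Uniformly over a model class of pseudo-dimension $V$, the weighted loss of each group estimates its debiased risk with error
$$O\big(n^{-(\alpha+\beta)/d}+\sqrt{V/n}\big),$$
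where $\alpha$ and $\beta$ are the smoothness of the conditional loss and of the inverse group probability. The dependence on $n$ is optimal among weights whose effective sample size is proportional to $n$. No estimator of any kind improves it by more than a factor $\sqrt{\log n}$. A nonnegative version loses only logarithmic factors and is asymptotically efficient whenever $\alpha+\beta>d/2$.

## 1 Introduction

Many deployed models are built on a pretrained encoder whose outputs are distributed differently across protected groups. Retraining the encoder is expensive, so several methods keep it fixed and change the way the training samples are used (Du et al., 2021; Kirichenko et al., 2023).

Qi et al. (2022) proposed an appealing method of this kind. Every sample spreads one unit of mass over its *adversarial attribute neighbours*, the samples with the same label and a different attribute. The mass that a sample receives is its weight in the RAAN loss. The weights are meant to cancel the differences between the groups' representations. The theory in that paper concerns the optimizer and leaves open whether they do.

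We therefore ask two questions: *Can neighbourhood weights, chosen without seeing the loss, provably remove the bias of an arbitrarily distributed representation? What is the best accuracy that any weights can reach?* Allowing arbitrary distributions matters here. Learned representations concentrate on clusters and manifolds, so the usual assumption of a density bounded above and below is unavailable.

A toy example shows the obstacle. Suppose both groups put mass $2/3$ on a unit vector $z$ and $1/3$ on another unit vector $z'$, so that there is no bias to remove. At temperature $\tau$, let $\rho=\exp((z^\top z'-1)/\tau)$. The share of RAAN weight on $z$ converges to
$$\frac23\cdot\frac{2}{2+\rho}+\frac13\cdot\frac{2\rho}{1+2\rho}=\frac23+\frac{2\rho(1-\rho)}{3(2+\rho)(1+2\rho)}>\frac23 .$$
The softmax controls the mass each sample sends, but not the mass it receives, and popular points become hubs.

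DAAN controls both. It inserts each outside sample into the group being weighted and builds a zero-diagonal matrix on the enlarged group whose rows *and* columns reproduce polynomials. The bias is then a product of two approximation errors. Our contributions are as follows.

- We prove the rate $n^{-(\alpha+\beta)/d}+\sqrt{V/n}$ for every distribution of the representation, without knowledge of $\alpha$, $\beta$ or $d$ (Theorem 1). The rate is parametric whenever $\alpha+\beta\ge d/2$, including the boundary.
- We construct nonnegative weights that, for $\alpha+\beta>d/2$, are asymptotically equivalent to an oracle that knows both the group probabilities and the conditional losses (Theorem 2).
- We prove lower bounds showing that the exponent and the threshold $d/2$ cannot be improved (Theorem 3).

## 2 Related Work

**Bias Mitigation.** Kamiran and Calders (2012) use one weight for each label–attribute pair, which leaves the representation distribution within each pair unchanged. Du et al. (2021) average representations across groups, and Qi et al. (2022) use cross-group softmax weights. We take from the latter the neighbourhoods and the aggregation of pairwise weights.

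**Matching Estimators.** At temperature zero, RAAN is nearest neighbour matching. Its bias is in general $O(n^{-1/d})$, and improves to $O(n^{-2/d})$ under conditions on the densities and their supports (Abadie and Imbens, 2006; Viel et al., 2025). Recent work treats unbounded supports (Viel, 2026), rematching (Hui and Chan, 2026) and matching without replacement (Jin, 2026). Parametric rates in general dimension have been obtained through outcome models (Lin et al., 2023), local polynomial fits (Holzmann and Meister, 2024) or balance over a function class (Kallus, 2020). For Hölder classes, these guarantees essentially ask the conditional loss alone to have smoothness $d/2$. We need only $\alpha+\beta\ge d/2$.

**Doubly Robust Estimation.** The threshold $\alpha+\beta=d/2$ is due to Robins et al. (2008, 2009), whose upper bounds use smoothness of the covariate density. Liu et al. (2017) remove that smoothness for $\alpha+\beta>d/2$, using U-statistics of growing order and a density bounded above and below. Double cross-fitting (Newey and Robins, 2018; McClean et al., 2024) produces a product bias from two separate fits. It yields the exponent $(\alpha+\beta)/d$ for the expected conditional covariance, again under density bounds. Our two disjoint stencils borrow this idea. To our knowledge, attaining the exponent with loss-independent weights, for arbitrary covariate distributions and without logarithmic factors, is new.

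**Sampling Arguments.** Inserting a point to restore symmetry is the principle of conformal prediction (Vovk et al., 2005), applied to optimal transport by Ndiaye (2025). Our bound on hubs adapts the violator counting used for stable compression (Gärtner and Welzl, 2001; Campi and Garatti, 2023). The second part of Theorem 3 adapts moment matching (Wu and Yang, 2016), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

## 3 Doubly Balanced Adversarial Attribute Neighbourhood (DAAN) Weights

### 3.1 Notations

We work within one class. Its samples $\mathbf d_i=(x_i,y_i,a_i)$, $i\in[n]$, are i.i.d., and $n\ge2$. A fixed encoder, independent of these samples, gives representations $z_i\in\mathcal Z\subseteq[0,1)^D$.

Fix an attribute value $a$ and let $S=\{j:a_j=a\}$. The adversarial attribute neighbours of $S$ are the indices $i\notin S$, which we call *anchors*. Write $S+i=S\cup\{i\}$ and
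$$\pi(z)=\Pr(a_i=a\mid z_i=z),\qquad \omega=1/\pi,\qquad r=\omega-1 .$$
A function $g$ on $\mathcal Z$ is identified with the vector of values $g_i=g(z_i)$.

Let $\ell_\theta(\mathbf d)\in[0,1]$ be the loss of model $\theta$. The model may be a head on $z$ or a whole network on $x$. Define
$$f_\theta(z)=\mathbb E[\ell_\theta(\mathbf d_i)\mid z_i=z,\ a_i=a],\qquad R_a(\theta)=\mathbb E f_\theta(z_i).$$
Thus $R_a(\theta)$ is the risk of group $a$ in the *debiased population*. In that population every group has the representation distribution of the whole class, and the law of $x$ given $(z,y,a)$ is unchanged.

A *weighting rule* computes $w\in\mathbb R^n$, with $w_j=0$ for $j\notin S$, from the pairs $(z_i,a_i)$ and independent randomness. It never sees the loss. The weighted loss is
$$\widehat R_a(\theta;w)=\frac1n\sum_{j\in S}w_j\,\ell_\theta(\mathbf d_j).$$

Finally, fix a degree $\kappa\ge0$. Let $\phi_i\in\mathbb R^q$, with $q=\binom{D+\kappa}{\kappa}$, list the monomials in $z_i$ of degree at most $\kappa$. Diameters are taken in the maximum norm, and $e_i$ is the $i$th unit vector of $\mathbb R^n$.

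### 3.2 DAAN Objective

**Blocks.** Interleave the binary digits of the coordinates of each $z_i$ and sort the resulting strings lexicographically. Break ties by independent uniform tags, and renumber the samples in this order. The samples in any dyadic cube are then consecutive.

For $0\le t\le T=\lceil\log_2n\rceil$, let $\mathcal I_t$ partition $[n]$ into consecutive blocks of $2^t$ indices, the last possibly shorter. A block of level $t\ge1$ has at most two children at level $t-1$. Let $h_I$ be the diameter of $\{z_i:i\in I\}$. We add a *top block* at level $T+1$. It is a copy of $[n]$, its only child is the block of level $T$, and its $h_I$ is set to $1$.

**Bases.** For $U\subseteq[n]$, select $B(U)\subseteq U$ by pivoted Gram–Schmidt. That is, repeatedly pick the index whose $\phi_i$ is farthest from the span of those already picked, with ties going to the smallest index, until all distances vanish. Put
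$$B'(U)=B(U\setminus B(U)),\qquad K(U)=B(U)\cup B'(U),$$
so that $|K(U)|\le 2q$.

**Stencils.** We say that $i\in U$ is *resolved* in the lowest block $I\ni i$, of level at most $T$, for which $i\notin K(U\cap I)$. There $\phi_i$ has two unique expansions,
$$\phi_i=\sum_{b\in B(U\cap I)}c_b\phi_b=\sum_{b\in B'(U\cap I)}c'_b\phi_b .$$
They define the stencils
$$u_i=e_i-\sum_b c_be_b,\qquad u_i'=e_i-\sum_b c_b'e_b .$$
If there is no such block, $i$ is resolved in the top block, with $u_i=u_i'=e_i$. The stencils depend on $U$. Set
$$L^U=\sum_{i\in U}u_iu_i'^{\top}.\tag{1}$$
The supports of $u_i$ and $u_i'$ meet only at $i$, so $L^U_{ii}=1$ for every $i\in U$. On $U$, the signed matrix $\mathrm{Id}-L^U$ therefore has zero diagonal. Apart from at most $2q$ indices, its rows and columns sum to one and reproduce all polynomials of degree at most $\kappa$.

**Weights.** Each anchor is inserted into $S$ and uses its own row:
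$$p_{ij}=-L^{S+i}_{ij}\quad(i\notin S,\ j\in S),\qquad w_j=1+\sum_{i\notin S}p_{ij}\quad (j\in S).\tag{2}$$
The sum is the aggregation used in RAAN. The added $1$ is the sample's own mass, and it gives all groups the same target distribution.

Let $\mathbb E_z$ denote expectation given all representations and tags. The reason for this design is the exact identity
$$\mathbb E_z\big[(\mathbf 1-w)^\top f\big]=\mathbb E_z\sum_{i\in S}(u_i^\top r)(u_i'^{\top}f)\qquad\text{for all }f\in\mathbb R^n,\tag{3}$$
where the stencils are those of $U=S$. It is derived in Appendix A.1. If the representation is already fair, then $r$ is constant and at most $2q$ terms survive. The weighted loss then has bias $O(1/n)$ for every bounded loss, in contrast with the toy example.

### 3.3 Nonnegative DAAN (DAAN+) Weights

The weights (2) can be negative, which is inconvenient for training. For large $n$, let $m=\lfloor n/\log^4n\rfloor$. For an $m$-subset $J\subseteq[n]$, let $w^J$ be the DAAN weights computed from the samples in $J$ alone. Define
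$$\bar w_j=\binom{n-1}{m-1}^{-1}\sum_{J\ni j}w_j^J,\qquad w_j^+=\max\{\bar w_j,0\}.\tag{4}$$

## 4 Debiasing Guarantees for DAAN

> **Algorithm 1: DAAN** (for each class and each attribute value $a$)
>
> 1. Sort the samples and form the blocks.
> 2. For each anchor $i$, compute row $i$ of $L^{S+i}$ from (1).
> 3. Aggregate the rows by (2). For DAAN+, average and clip by (4).
> 4. Train any model with the resulting weighted loss.

Step 2 involves only the blocks containing $i$ and their children, whose total size is $O(n)$. For fixed $q$, the weights (2) thus take $O(n^2)$ arithmetic operations, as the exact RAAN weights do.

Write $g\in\mathcal H^\gamma$ if $|g|\le H$ and, on every finite $E\subseteq\mathcal Z$, some polynomial of degree at most $\kappa$ approximates $g$ within $H\operatorname{diam}(E)^\gamma$. By Taylor's theorem, this covers Hölder functions of order $\gamma\le\kappa+1$ for a suitable $H$.

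**Assumption 1.** There are $d,\alpha,\beta>0$ and $\Lambda,H,V\ge1$ such that:

- (a) $\mathcal Z$ meets at most $\Lambda2^{jd}$ dyadic cubes of side $2^{-j}$, for every integer $j\ge0$;
- (b) $\omega\in\mathcal H^\beta$, and $f_\theta\in\mathcal H^\alpha$ for every $\theta$;
- (c) the class $\{\ell_\theta\}$ is pointwise measurable and has pseudo-dimension at most $V$.

Condition (a) always holds with $d=D$. Nothing is assumed about the distribution of $z$ on $\mathcal Z$. Below, $C$ and $c$ denote positive constants that depend only on $q,H,\Lambda,d,\alpha,\beta$, and
$$s=\min\{(\alpha+\beta)/d,\ 3/4\}.$$

**Theorem 1.** *Under Assumption 1, the DAAN weights satisfy $\mathbb E\|w\|_2^2\le Cn$ and*
$$\mathbb E\sup_\theta\big|\widehat R_a(\theta;w)-R_a(\theta)\big|\le C\Big(n^{-(\alpha+\beta)/d}+\sqrt{V/n}\Big).$$

**Remark:** The only input is the degree. For Hölder classes, $\kappa=\lfloor D/2\rfloor$ works for all $\alpha,\beta$ and $d\le D$ at once, because smoothness $\kappa+1$ already gives the parametric rate. Pivoted Gram–Schmidt makes $C$ exponential in $q$. Maximum-volume bases make it polynomial in $q$, at a higher computational cost.

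For DAAN+ we compare with the oracle score
$$\psi_\theta(\mathbf d_i)=f_\theta(z_i)+\mathbb I(a_i=a)\,\omega(z_i)\big(\ell_\theta(\mathbf d_i)-f_\theta(z_i)\big).$$

**Theorem 2.** *Under Assumption 1, for all sufficiently large $n$,*
$$\frac1n\,\mathbb E\sum_{j\in S}(w_j^+-\omega_j)^2\le \frac{C}{\log^2n},$$
$$\mathbb E\sup_\theta\Big|\widehat R_a(\theta;w^+)-\frac1n\sum_{i=1}^n\psi_\theta(\mathbf d_i)\Big|\le C\Big(\frac{\log^4n}{n}\Big)^{s}+\frac{C}{\log n}\sqrt{\frac Vn}.$$
*In particular,*
$$\mathbb E\sup_\theta|\widehat R_a(\theta;w^+)-R_a(\theta)|\le C(\log^4n/n)^s+C\sqrt{V/n}.$$
*If $\alpha+\beta>d/2$, then for each $\theta$ the variable $\sqrt n\,(\widehat R_a(\theta;w^+)-R_a(\theta))$ converges in law to $N(0,\operatorname{Var}\psi_\theta)$.*

The limiting variance is the nonparametric efficiency bound (Hahn, 1998). Both theorems are uniform in $\theta$, so they cover models trained on the weighted data.

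**Corollary 1.** *Consider two classes and two groups, and condition on the labels. Let $\ell_\theta$ be the probability that model $\theta$ predicts $1$. Suppose Assumption 1 holds for each class $y$ and group $a$, and let $\varepsilon_n$ be the largest of the four error bounds from Theorem 1, or from Theorem 2 for DAAN+. Define the debiased and the weighted equalized odds gaps by*
$$\Delta\mathrm{EO}^\circ=\sum_y|R_{y,0}-R_{y,1}|,\qquad \widehat{\Delta\mathrm{EO}}=\sum_y|\widehat R_{y,0}-\widehat R_{y,1}|.$$
*Then every data-dependent $\hat\theta$ satisfies $\mathbb E|\Delta\mathrm{EO}^\circ(\hat\theta)-\widehat{\Delta\mathrm{EO}}(\hat\theta)|\le4\varepsilon_n$.*

This follows from the triangle inequality.

**Remark:** For a head that sees only $z$, we have $\Delta\mathrm{EO}^\circ=0$. The corollary then says that no head in the class separates the weighted groups by more than $4\varepsilon_n$ in expectation. For a network on $x$, it certifies the disparity that the representation does not explain. These statements concern the debiased population. We do not claim that minimizing a weighted loss enforces equalized odds in the original population.

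## 5 Lower Bounds

Let $\mathcal M$ consist of all two-group distributions, each with a single loss, that satisfy Assumption 1 for some $\mathcal Z$ with $D=d$, $\Lambda=1$ and $H=3$.

**Theorem 3.** *For all sufficiently large $n$, the following hold.*

*(i) Let $K_0\ge1$. Every weighting rule with $\mathbb E\|w\|_2^2\le K_0n$ throughout $\mathcal M$ satisfies*
$$\sup_{\mathcal M}\mathbb E|\widehat R_a-R_a|\ge c\,(K_0n)^{-(\alpha+\beta)/d}.$$
*This holds even if the loss is a function of $z$ alone.*

*(ii) Every estimator $\widetilde R$, including those that see the losses, satisfies*
$$\sup_{\mathcal M}\mathbb E|\widetilde R-R_a|\ge c\Big((n\log n)^{-(\alpha+\beta)/d}+n^{-1/2}\Big).$$

**Remark:** The condition in (i) says that the effective sample size $n^2/\mathbb E\|w\|_2^2$ is at least $n/K_0$. For any sufficiently large constant $K_0$, Theorems 1 and 3 show that the minimax error of such rules is
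$$\Theta\big(n^{-(\alpha+\beta)/d}+n^{-1/2}\big).$$
They also show that the parametric rate is attainable, by any method, if and only if $\alpha+\beta\ge d/2$.

## 6 Conclusion

Cross-group neighbourhood weights can debias an arbitrarily distributed representation at the optimal rate, provided that they balance both the mass sent and the mass received. The results are theoretical, and the constants grow with the number of polynomial features. We leave open whether the logarithms can be removed for nonnegative weights, and whether unrestricted estimators can attain the logarithmic gain allowed by Theorem 3(ii).

## Appendix

### A.1 The Derivation of Equation (3)

Given the representations and tags, $S$ contains each $i$ independently with probability $\pi_i$. Since $r_i=(1-\pi_i)/\pi_i$,
$$\Pr\nolimits_z(S=U\setminus Q)=\Pr\nolimits_z(S=U)\prod_{i\in Q}r_i\qquad\text{for }Q\subseteq U.\tag{5}$$
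The same formula holds for $S\cap I$, for any block $I$. Next, for every $j\in[n]$,
$$1-w_j=\sum_{i\notin S}L^{S+i}_{ij}.\tag{6}$$
For $j\in S$ this is (2). For $j\notin S$, only $i=j$ contributes, and both sides equal $1$.

Take expectations in (6), substitute $U=S+i$, and apply (5) with $Q=\{i\}$. This gives $\mathbb E_z[1-w_j]=\mathbb E_z\sum_{i\in S}r_iL^S_{ij}$. By (1),
$$\mathbb E_z[\mathbf 1-w]=\mathbb E_z\,\delta,\qquad\text{where }\ \delta=\sum_{i\in S}(u_i^\top r)\,u_i' .\tag{7}$$
Taking the inner product with $f$ proves (3).

### A.2 Theoretical Analysis

We first state four lemmas, whose proofs follow the proof of Theorem 1. Put $\Gamma=2^q$ and $n_t=|\mathcal I_t|$. Note that $n_t\le4n2^{-t}$ for $t\le T+1$, that $h_I\le1$, and that $r\in\mathcal H^\beta$.

**Lemma 1 (Stencils).** *(a) If $K(U)\subseteq U'\subseteq U$, then $K(U')=K(U)$.*

*(b) At most $4q$ points of $U$ are resolved in a block $I$. These points and their stencils depend only on $U\cap I$. Each such stencil $u$ is supported in $U\cap I$ and satisfies $\|u\|_1\le\Gamma$. Moreover, $|u^\top g|\le\Gamma Hh_I^\gamma$ for all $g\in\mathcal H^\gamma$.*

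**Lemma 2 (Diameters).** *For fixed $0<\gamma<d$ and every level $t$, we have $\sum_{I\in\mathcal I_t}h_I^\gamma\le C_\gamma\,n_t^{1-\gamma/d}$.*

Let $L_I^U$ be the part of the sum (1) coming from points resolved in $I$. Define $\xi_I\in\mathbb R^n$ by $\xi_{I,j}=\sum_{i\notin S}(L_I^{S+i})_{ij}$. By (6),
$$\mathbf 1-w=\sum_I\xi_I .$$
By Lemma 1, $\xi_I$ is supported in $I$ and depends only on $S\cap I$. Hence the vectors $\xi_I$ of one level are independent under $\Pr_z$.

**Lemma 3 (No hubs).** *For each block $I$ there is a random variable $X_I\ge0$ with $\mathbb E_z\exp(X_I/C)\le2$ such that*
$$\|\xi_I\|_1\le X_I,\qquad |\xi_I^\top g|\le Hh_I^\gamma X_I\quad\text{for all }g\in\mathcal H^\gamma .$$

The constant in Lemma 3 does not depend on the size of the block or on the positions of its points. This is what removes all assumptions on the distribution of $z$.

**Lemma 4 (Balance).** *Let $\eta=\min\{\alpha/d,1/4\}$. Then $\mathbb E_z\|w-\mathbf 1\|_2^2\le Cn$ and*
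$$\mathbb E_z\sup_\theta\frac1n\big|(w-\mathbf 1)^\top f_\theta\big|\le C\Big(n^{-s}+\sqrt{V\log n}\;n^{-1/2-\eta}\Big).$$

We also use a standard fact (van der Vaart and Wellner, 1996, Theorem 2.6.7). For every probability measure $\mu$ and every $0<\epsilon<1$, the class $\{\ell_\theta\}$ has an $L_2(\mu)$ $\epsilon$-net of size at most $(C/\epsilon)^{CV}$. By Jensen's inequality, so does $\{f_\theta\}$. For independent samples and fixed $b\in\mathbb R^n$, symmetrization and Dudley's bound then give
$$\mathbb E\sup_\theta\Big|\sum_jb_j\big(\ell_\theta(\mathbf d_j)-\mathbb E\ell_\theta(\mathbf d_j)\big)\Big|\le C\sqrt V\,\|b\|_2 .\tag{8}$$
The samples need not be identically distributed, and the same bound holds for $\{f_\theta\}$.

### A.3 Proof of Theorem 1

Lemma 4 gives $\mathbb E\|w\|_2^2\le Cn$. Decompose the error as
$$\widehat R_a(\theta;w)-R_a(\theta)=\frac1n\sum_{j\in S}w_j\big(\ell_\theta(\mathbf d_j)-f_\theta(z_j)\big)+\frac1n(w-\mathbf 1)^\top f_\theta+\frac1n\sum_{i=1}^n\big(f_\theta(z_i)-R_a(\theta)\big).$$
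Given all representations, tags and attributes, the weights are fixed and the summands of the first term are independent and centred. By (8), its expected supremum is at most $C\sqrt V\,\mathbb E\|w\|_2/n\le C\sqrt{V/n}$. The third term obeys the same bound, again by (8).

By Lemma 4, the second term contributes at most $C(n^{-s}+\sqrt{V/n})$. Since $n^{-s}\le n^{-(\alpha+\beta)/d}+n^{-3/4}$, the theorem follows. ∎

#### A.3.1 Proof of Lemma 1

(a) Suppose $B(U)\subseteq U'\subseteq U$. Each pivot chosen for $U$ is still available in $U'$ and is still preferred, so $B(U')=B(U)$. Applying this again to $U'\setminus B(U)\subseteq U\setminus B(U)$ gives $B'(U')=B'(U)$.

(b) No point is resolved at level $0$, because $\phi_i\ne0$ and so $K(\{i\})=\{i\}$. A point resolved in $I$ lies in $K(U\cap I')$ for a child $I'$ of $I$. There are at most $4q$ such points. The claims about dependence and support follow from the definition.

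For the norm, let $b_1,\dots,b_k$ be the pivots selected from some set, and let $v_1,\dots,v_k$ be the resulting orthonormal vectors. Every $i$ in that set satisfies $|v_l^\top\phi_i|\le|v_l^\top\phi_{b_l}|$. Also, $v_l^\top\phi_{b_j}=0$ for $j<l$. Multiplying $\phi_i=\sum_jc_j\phi_{b_j}$ by $v_l^\top$ therefore gives
$$|c_l|\le1+\sum_{j>l}|c_j|.$$
Hence $1+\sum_l|c_l|\le2^q$. This applies to both stencils.

Below the top block, a stencil annihilates polynomials of degree at most $\kappa$. Subtracting from $g$ its approximating polynomial on $I$ gives $|u^\top g|\le\Gamma Hh_I^\gamma$. In the top block, $|u^\top g|\le H$ and $h_I=1$. ∎

Maximum-volume bases, with ties broken by a fixed order on subsets, also satisfy (a). By Cramer's rule their coefficients are at most $1$ in absolute value, so they allow $\Gamma=q+1$.

#### A.3.2 Proof of Lemma 2

Let $t\le T$. A block with $h_I>2^{-j}$ contains two consecutive indices in different dyadic cubes of side $2^{-j}$. The samples in each cube are consecutive, so there are fewer than $\Lambda2^{jd}$ such pairs.

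The blocks of one level are disjoint. Hence, for $0<\epsilon\le1$, at most $\Lambda(2/\epsilon)^d$ of them have $h_I>\epsilon$. The $k$th largest diameter is therefore at most $2(\Lambda/k)^{1/d}$. This bound also holds for the top block. Summing its $\gamma$th power over $k\le n_t$ proves the claim. ∎

#### A.3.3 Proof of Lemma 3

For a block $I$ of level at most $T$, let
$$N_I=\#\{i\in I\setminus S:\ i\in K((S\cap I)+i)\}.$$
Set $N_I=0$ for the top block.

Call $Q\subseteq W$ *exposed in $W$* if $i\in K((W\setminus Q)+i)$ for every $i\in Q$. We claim that $W$ has at most $(2q)^k$ exposed subsets of size $k$.

A nonempty exposed set $Q$ must meet $K(W)$. Otherwise, for $i\in Q$, we would have $K(W)\subseteq(W\setminus Q)+i\subseteq W$. Lemma 1(a) would then give $K((W\setminus Q)+i)=K(W)$, which does not contain $i$. Now take $i\in Q\cap K(W)$, for which there are at most $2q$ possibilities. The set $Q\setminus\{i\}$ is exposed in $W\setminus\{i\}$, so the claim follows by induction on $k$.

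The quantity $\binom{N_I}{k}$ counts the $k$-sets $Q\subseteq I\setminus S$ that are exposed in $(S\cap I)\cup Q$. By (5) and $0\le r_i\le H$,
$$\mathbb E_z\binom{N_I}{k}=\sum_{W\subseteq I}\Pr\nolimits_z(S\cap I=W)\sum_{\substack{Q\text{ exposed in }W\\|Q|=k}}\ \prod_{i\in Q}r_i\le(2qH)^k .$$
The binomial theorem now gives
$$\mathbb E_z\Big(1+\frac1{4qH}\Big)^{N_I}\le\sum_{k\ge0}2^{-k}=2.\tag{9}$$

Row $i$ of $L_I^{S+i}$ equals $\sum_k(u_k)_i\,u_k'^\top$, where $k$ runs over the at most $4q$ points of $S+i$ resolved in $I$. It can be nonzero in only two cases.

- The anchor $i$ is itself resolved in $I$. Then $i$ is counted by $N_{I'}$ for a child $I'$ of $I$.
- The block $I$ is below the top and $i\in B((S+i)\cap I)$. Then $i$ is counted by $N_I$.

By Lemma 1(b), both inequalities of the lemma hold with
$$X_I=4q\Gamma^2\Big(N_I+\sum_{I'\text{ child of }I}N_{I'}\Big).$$
The exponential moment follows from (9) and Hölder's inequality. ∎

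#### A.3.4 Proof of Lemma 4

Within a level the vectors $\xi_I$ have disjoint supports, and $\mathbb E_zX_I^2\le C$. Minkowski's inequality gives
$$\big(\mathbb E_z\|w-\mathbf 1\|_2^2\big)^{1/2}\le\sum_t\Big(\sum_{I\in\mathcal I_t}\mathbb E_zX_I^2\Big)^{1/2}\le C\sum_t\sqrt{n_t}\le C\sqrt n .$$

By (3), Lemma 1(b), and Lemma 2 with $\gamma=sd$, every $\theta$ satisfies
$$\big|\mathbb E_z(\mathbf 1-w)^\top f_\theta\big|\le4q\Gamma^2H^2\sum_Ih_I^{\alpha+\beta}\le C\sum_tn_t^{1-s}\le Cn^{1-s}.\tag{10}$$

Given the representations, choose a finite set $\Theta_0$ such that each vector $f_\theta$ lies within Euclidean distance $n^{-1/2}$ of some $f_{\theta'}$ with $\theta'\in\Theta_0$. The covering bound allows $\log(2|\Theta_0|)\le CV\log n$. Restricting to $\Theta_0$ changes the expected supremum of $|(w-\mathbf 1)^\top f_\theta|$ by at most $n^{-1/2}\,\mathbb E_z\|w-\mathbf 1\|_2\le C$.

Fix a level $t$. Its blocks are independent, so symmetrization and the maximal inequality for Rademacher sums give
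$$\mathbb E_z\max_{\theta\in\Theta_0}\Big|\sum_{I\in\mathcal I_t}(\xi_I-\mathbb E_z\xi_I)^\top f_\theta\Big|\le C\sqrt{V\log n}\,\Big(\sum_{I\in\mathcal I_t}h_I^{2\alpha}\,\mathbb E_zX_I^2\Big)^{1/2}.$$
By Lemma 2 with $\gamma=2\eta d$, the right side is at most $C\sqrt{V\log n}\;n_t^{1/2-\eta}$. Sum this geometric series over $t$, add (10), and divide by $n$. ∎

### A.4 Proof of Theorem 2

Here the samples keep their original i.i.d. numbering. For $j\in S$, let $\mu_j$ be the conditional mean of $w_j^J$ given the representation, tag and attribute of sample $j$. It is the same for every $m$-subset $J\ni j$.

**Step 1: $\mu_j$ is close to $\omega_j$.** Apply (7) to the subsample $J$ and divide its $j$th coordinate by $\pi_j$. Both $w_j^J$ and $\delta_j$ vanish when $j\notin S$, so
$$\omega_j-\mathbb E_z[w_j^J\mid j\in S]=\mathbb E_z[\delta_j\mid j\in S].$$
Let $\nu=\max\{2,3d/(4\beta)\}$. By Lemma 1(b), block $I$ contributes to $\delta$ a vector supported in $I$ with $\ell_1$ norm at most $Ch_I^\beta$. Lemma 2 with $\gamma=3d/4$ gives
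$$\|\delta\|_\nu\le C\sum_t\Big(\sum_{I\in\mathcal I_t}h_I^{\beta\nu}\Big)^{1/\nu}\le Cm^{1/(4\nu)} .$$
By exchangeability, $\mathbb E|\delta_j|^\nu\le Cm^{-3/4}$. Jensen's inequality then yields
$$\mathbb E\big[\mathbb I(j\in S)\,|\mu_j-\omega_j|^\nu\big]\le Cm^{-3/4}.\tag{11}$$

**Step 2: $\bar w_j$ is close to $\mu_j$.** We have $|w_j^J-1|\le\sum_{I\ni j}X_I$, a sum of $O(\log n)$ terms. By Lemma 3, $w_j^J$ has sub-exponential norm at most $C\log n$ under $\Pr_z$. Conditioning on $j\in S$, an event of probability at least $1/H$, changes only the constant.

Given sample $j\in S$, the average $\bar w_j$ is a U-statistic of order $m-1$ in the other $n-1$ samples. By the representation of Hoeffding (1963), it is an average, over permutations, of means of
$$k=\lfloor(n-1)/(m-1)\rfloor\ge\lfloor\log^4n\rfloor$$
independent copies of $w_j^J$. The expectation of any convex function of $\bar w_j-\mu_j$ is therefore at most its value for one such mean. The variance formula and Bernstein's inequality give, conditionally on sample $j\in S$,
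$$\mathbb E(\bar w_j-\mu_j)^2\le\frac{C}{\log^2n},\qquad \mathbb E\big(|\bar w_j-\mu_j|-\tfrac12\big)_+\le Ce^{-c\log^2n}\le\frac Cn .\tag{12}$$

**Step 3: clipping is negligible.** For $j\in S$ we have $|w_j^+-\omega_j|\le|\bar w_j-\omega_j|$. Thus (11) and (12) give the first claim of the theorem. Since $\omega_j\ge1$,
$$w_j^+-\bar w_j\le\big(|\bar w_j-\mu_j|-\tfrac12\big)_++\big(|\mu_j-\omega_j|-\tfrac12\big)_+ .$$
Using $(|x|-\frac12)_+\le2^{\nu-1}|x|^\nu$, we obtain
$$\frac1n\,\mathbb E\|w^+-\bar w\|_1\le Cm^{-3/4}\le Cm^{-s}.\tag{13}$$

**Step 4: conclusion.** The difference between $\widehat R_a(\theta;w^+)$ and $\frac1n\sum_i\psi_\theta(\mathbf d_i)$ equals
$$\frac1n(\bar w-\mathbf 1)^\top f_\theta+\frac1n(w^+-\bar w)^\top f_\theta+\frac1n\sum_{j\in S}(w_j^+-\omega_j)\big(\ell_\theta(\mathbf d_j)-f_\theta(z_j)\big).$$
The first term is the average over $J$ of $\frac1m\sum_{j\in J}(w_j^J-1)f_\theta(z_j)$. By Lemma 4, its expected supremum is at most
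$$C\big(m^{-s}+\sqrt{V\log m}\;m^{-1/2-\eta}\big)\le Cm^{-s}+\frac{C}{\log n}\sqrt{V/n}.$$
The second term is bounded by (13). By (8) and the first claim, the third term contributes at most $C\sqrt{V/n}/\log n$. This proves the second claim.

By (8), the oracle average is within $C\sqrt{V/n}$ of $R_a(\theta)$ in expected supremum, which gives the third claim. If $\alpha+\beta>d/2$, then $s>1/2$ and the difference above is $o(n^{-1/2})$ in $L_1$. The central limit theorem completes the proof. ∎

### A.5 Proof of Theorem 3

Let $\mathcal Z$ be a regular grid of $M$ points with spacing $h=M^{-1/d}$, where $M$ is a $d$th power. Put
$$\epsilon=c_0h^\beta,\qquad\epsilon'=c_0h^\alpha,$$
for a constant $0<c_0\le1/8$. A function on the grid that is bounded by $3$ and lies within $h^\gamma$ of a constant belongs to $\mathcal H^\gamma$. All functions below are of this form. For small $c_0$ they also extend, by smooth bumps, to functions in a fixed Hölder ball on the cube.

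#### A.5.1 Proof of Part (i)

Let $M$ be the smallest $d$th power that is at least $7K_0n$, and let $z$ be uniform on the grid. For $\sigma\in\{\pm1\}^M$, set $\pi_v=\frac12+\epsilon\sigma_v$ at grid point $v$. Then $|\omega_v-2|\le6\epsilon\le h^\beta$. Define
$$\mu_v(\sigma)=\frac1n\sum_j\mathbb E_\sigma[w_j\mid z_j=v,\ a_j=a],$$
and define $m_v(\sigma)$ in the same way with $w_j^2$ in place of $w_j$. The hypothesis reads $\frac1M\sum_v\pi_vm_v\le K_0$, so $\frac1M\sum_vm_v\le3K_0$.

Let $\sigma^v$ be $\sigma$ with coordinate $v$ flipped. The laws of the other $n-1$ samples under $\sigma^v$ and $\sigma$ have $\chi^2$-divergence at most
$$(1+18\epsilon^2/M)^{n-1}-1\le36\epsilon^2n/M .$$
By Cauchy–Schwarz,
$$\frac1M\sum_v|\mu_v(\sigma)-\mu_v(\sigma^v)|\le6\epsilon\sqrt{3K_0n/M}\le4\epsilon .$$
On the other hand, $|\omega_v(\sigma)-\omega_v(\sigma^v)|\ge8\epsilon$. Averaging the triangle inequality over $\sigma$ shows that some $\sigma$ satisfies $\frac1M\sum_v|\mu_v-\omega_v|\ge2\epsilon$.

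Fix this $\sigma$. A loss $\ell=f(z)$ has bias $\frac1M\sum_v\pi_v(\mu_v-\omega_v)f_v$. The biases of the two losses
$$f_v^\pm=\tfrac12\pm\epsilon'\operatorname{sign}(\mu_v-\omega_v)$$
differ by at least $\frac32\epsilon\epsilon'$, because $\pi_v\ge3/8$. One of them therefore has absolute bias at least $\frac34\epsilon\epsilon'\ge c(K_0n)^{-(\alpha+\beta)/d}$. ∎

#### A.5.2 Proof of Part (ii)

Constant $\pi$ and Bernoulli losses with an unknown constant mean give the usual bound $cn^{-1/2}$. It remains to treat $\alpha+\beta<d/2$.

**Interpolation weights.** Let $N=\lceil2\log n\rceil$ and $\mathcal G=\{2,3,5\}\cup\{1^2,2^2,\dots,N^2\}$. For $g\in\mathcal G$, put
$$\lambda_g=\prod_{g'\in\mathcal G\setminus\{g\}}\frac{g'}{g'-g}.$$
Lagrange interpolation at $0$ gives
$$\sum_g\lambda_g=1,\qquad\sum_g\lambda_gg^j=0\quad(1\le j\le N+2).\tag{14}$$
For $g=k^2$, the other squares contribute a factor of modulus $2(N!)^2/((N-k)!\,(N+k)!)\le2$. The nodes $2,3,5$ contribute $O(k^{-6})$. For $g\in\{2,3,5\}$, the weight $\lambda_g$ is bounded in $N$, because $\prod_k(1-g/k^2)$ converges to a nonzero limit. Hence
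$$1\le\sum_gg^2|\lambda_g|\le C_0$$
for an absolute constant $C_0$.

**Two priors.** Let $M$ be the smallest $d$th power that is at least $90C_0nN$. Under the prior $\Pi_\pm$, each grid point independently receives a triple $(g,\sigma,\sigma')$ as follows. Node $g\in\mathcal G$ is chosen with probability $g|\lambda_g|/C_0$, the sign $\sigma$ is uniform, and $\sigma'=\pm\sigma\operatorname{sign}(\lambda_g)$. With the remaining probability the triple is $(0,0,0)$. We read $0/0$ as $0$.

The loss is a bit contained in $x$, and it equals $0$ in the other group. At each grid point, the three outcomes "other group", "group $a$ with loss $1$" and "group $a$ with loss $0$" receive the masses
$$g+\epsilon\sigma,\qquad g/2+\epsilon'\sigma',\qquad g/2-\epsilon'\sigma'.\tag{15}$$
Normalize by the total mass $W$ of the grid. Then $\omega=2+\epsilon\sigma/g$ and $f=\frac12+\epsilon'\sigma'/g$, so the distribution lies in $\mathcal M$ whenever $W>0$. Moreover,
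$$R_a-\frac12=\frac1W\sum_v\Big(2\epsilon'\sigma_v'+\frac{\epsilon\epsilon'\sigma_v\sigma_v'}{g_v}\Big).$$

**Separation.** We have $2M/C_0\le\mathbb EW\le2M$ and $\operatorname{Var}W\le9MN^2$. By (14), the sum in the last display has mean $\pm M\epsilon\epsilon'/C_0$. Its standard deviation is at most $3\epsilon'\sqrt M$. Since $\beta<d/2$, we have $\epsilon\sqrt M\to\infty$. Chebyshev's inequality shows that, with $\Pi_\pm$-probability $1-o(1)$,
$$M/C_0\le W\le3M,\qquad \pm\big(R_a-\tfrac12\big)\ge\Delta:=\frac{\epsilon\epsilon'}{6C_0}.\tag{16}$$

**Indistinguishability.** Observe independent Poisson counts whose means are $2C_0n/M$ times the masses (15). At one grid point, the three means sum to at most
$$b=6C_0nN^2/M\le N/15 .$$
On $\{g>0\}$, a polynomial of degree at most $N+1$ in these means has the form
$$P_0(g)+\sigma P_1(g)+\sigma'P_2(g)+\sigma\sigma'P_3(g),\qquad\deg P_3\le N+1 .$$
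By symmetry of $\sigma$ and by (14), it has the same expectation under both priors.

Expand the Poisson probabilities as power series in the three means. Summed over all outcomes, the terms of degree $j$ have total absolute value at most $(2b)^j/j!$. The two mixtures at one grid point thus have total variation distance at most
$$\sum_{j>N+1}\frac{(2b)^j}{j!}\le\sum_{j>N+1}\Big(\frac{2eb}{j}\Big)^j\le e^{-N}.$$
Over the whole grid, the distance is at most $Me^{-N}=o(1)$.

**Conclusion.** On the event (16), the total count has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. Given the total, the observations in random order are i.i.d. from the normalized distribution.

Suppose $\widetilde R$ has expected error at most $\varrho$ throughout $\mathcal M$. Apply it to the first $n$ observations and guess the prior from the sign of $\widetilde R-\frac12$. By (16) and Markov's inequality, each of the two error probabilities is at most $\varrho/\Delta+o(1)$. By the total variation bound, their sum is at least $1-o(1)$. Hence
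$$\varrho\ge\big(\tfrac12-o(1)\big)\Delta\ge c\,(n\log n)^{-(\alpha+\beta)/d}.\qquad∎$$
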